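# Optimal Summation Windows for Deep Chains of Interspike-Interval Belief-Propagation Processors

Claude

*Autonomous unpublished manuscript*

## Abstract

The processor of Steimer and Douglas represents Belief-Propagation messages by interspike interval (ISI) distributions, which it estimates in a sliding window. We determine how its errors grow along a chain of $L$ nodes, and how far a different window can slow that growth. For identity factors and ISIs of one or two time steps, the rectangular window of length $W$ gives a mean squared error of order $\sqrt L/W$ when $1\ll L\ll W^2$. On the same chain, the smallest error attainable simultaneously at all nodes, over all nonnegative windows of average lag $\tau\gg\ln^2L$, is asymptotic to $v\ln^2L/(\pi^2\tau)$, with an explicit constant $v$. An inverse-square window attains it. The feasible depth thus rises from order $\tau^2$ to $\exp(\Theta(\sqrt\tau))$, and no further. General factors and analog variables are treated for a clocked variant of the processor. If this variant discards normalization constants, there is a well-conditioned chain on which every window fails at depth $O(\tau)$. If it passes them on in a second train with eight ISI values, the optimal order $\ln^2L/\tau$ is reached on every chain of bounded sensitivity, provided $\tau$ exceeds a constant multiple of $\ln^3L$.

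## 1 Introduction

A circuit that communicates by random spikes adds noise at every stage. Temporal averaging removes some of it, but delays the response. In a deep circuit both the noise and the delay accumulate.

Steimer and Douglas (2013) proposed a Belief-Propagation (BP) processor in which each ISI is a sample from a message. They proved that the window sums of a single node converge as the window grows. They also simulated ten stages of a neural implementation and saw no accumulation of error in the ISI histograms. Whether errors accumulate for other factors or graphs was left open.

We study this question for their abstract processor, and treat the shape of the window as a design variable. The cost of a window is its *lag*, the mean age of the spikes it uses. Errors do accumulate, even for identity factors, although in that case long-run histograms cannot reveal it. The rectangular window is optimal up to a constant among windows of its length, but is far from optimal among windows of its lag. Our main result identifies the optimum at a given lag, including its constant.

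Section 2 states the results, first for the original processor and then for a variant that handles general factors. Section 3 discusses their scope and earlier work. All proofs are in section 4.

### 1.1 Basics of Chains and Summation Windows

Node $\ell$ of a chain receives a message $\mu_{\ell-1}$ from its predecessor and possibly an external message $m_\ell$. Its factor is a nonnegative kernel $f_\ell$, and the Sum-Product Rule prescribes

$$\mu_\ell(dz)\propto\iint f_\ell(x,y,dz)\,\mu_{\ell-1}(dx)\,m_\ell(dy).\tag{1}$$

The messages $\mu_0,m_1,\dots,m_L$ arrive as independent stationary renewal trains.

At each input spike, the processor evaluates the factor at the most recent input ISIs. Summing these values over a window gives $S(z,t)$, and summing over $z$ gives the normalizer $S_F(t)$. The ratio $S/S_F$ is the node's current estimate of (1), from which its firing hazard is computed.

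Time is discrete. A *window* is a probability vector $w$ on $\{0,1,\dots\}$, where $w(s)$ is the weight of a spike of age $s$. Its lag is $\tau(w)=\sum_s s\,w(s)$. The rectangular window of the original model is uniform on $\{0,\dots,W-1\}$ and has lag $(W-1)/2$. Nodes may use different windows $w_1,\dots,w_L$, whose *average lag* is $L^{-1}\sum_\ell\tau(w_\ell)$.

## 2 Results

### 2.1 Error Propagation With the Rectangular Window

The *relay chain* has no external messages, and all its factors are $\mathbf 1\{z=x\}$. ISIs last one or two steps, and the source emits a long ISI with fixed probability $q\in(0,1)$. Every exact message therefore gives probability $q$ to a long ISI.

Let $\eta^\ell_t=1$ if train $\ell$ is silent at step $t$, and $\eta^\ell_t=0$ if it spikes. Put $x^\ell=w_\ell*\eta^{\ell-1}$. A spike ends a long ISI exactly when the preceding step is silent, so $S(2,t)=x^\ell_{t-1}$ and $S_F(t)=1-x^\ell_t$. The processor becomes

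$$p^\ell_t=\frac{x^\ell_{t-1}}{1-x^\ell_t},\qquad \eta^\ell_t=(1-\eta^\ell_{t-1})\,\mathbf 1\{U^\ell_t<p^\ell_t\},\tag{2}$$

with independent uniform variables $U^\ell_t$ and $0/0:=0$. The original simulations force a spike after a time-out. In (2) we place that time-out at the largest admissible ISI.

The chain has a unique stationary regime (lemma 4.1), in which we define

$$\mathcal E_\ell:=\mathbb E(p^\ell_t-q)^2,\qquad v:=q(1-q^2).$$

**Theorem 2.1.** *In the relay chain the following hold.*

*(a) For arbitrary windows, the long-run fraction of long ISIs equals $q$ in every train.*

*(b) Let $L\to\infty$ and $L/W^2\to0$. Rectangular windows give*

$$\mathcal E_L=(1+o(1))\,2\sqrt{3/\pi}\;\frac{v\sqrt L}{W}.$$

*Any windows supported on $\{0,\dots,W-1\}$ give $\max_\ell\mathcal E_\ell\ge(\frac3{2\pi}-o(1))\,v\sqrt L/W$.*

*(c) In the same limit, with rectangular windows, replace the last factor by $z\,\mathbf 1\{z=x\}$. The long-run fraction of long ISIs in the last train is then below its exact value $2q/(1+q)$ by at least $c\sqrt L/W$, where $c=c(q)>0$.*

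The relay thus has perfect histograms at every depth while its momentary messages deteriorate. A single piece of evidence converts this hidden noise into a bias that no length of recording removes. At a depth equal to a small constant times $W^2$, the bias no longer vanishes as $W$ grows.

### 2.2 The Best Window of a Given Lag

For $L\ge2$ and $\tau\ge\ln L$, set $a=\lfloor\tau/\ln L\rfloor$ and define the *inverse-square window*

$$w(s)=\frac{L+1}{L}\cdot\frac{a}{(s+a)(s+a+1)},\qquad 0\le s<aL.\tag{3}$$

Its lag is at most $\tau$ (lemma 4.5).

**Theorem 2.2.** *Consider the relay chain as $L\to\infty$ and $\ln^2L/\tau\to0$. Every choice of windows of average lag at most $\tau$ satisfies*

$$\max_{\ell\le L}\mathcal E_\ell\ \ge\ (1-o(1))\,\frac{v\ln^2L}{\pi^2\tau}.\tag{4}$$

*If every node uses the window (3), then $\max_\ell\mathcal E_\ell=(1+o(1))\,v\ln^2L/(\pi^2\tau)$.*

Suppose that every node must have error at most $\mathcal E$, where $\mathcal E\to0$ and $\tau\mathcal E\to\infty$. Rectangular windows exhaust this tolerance at depth $L\sim\frac\pi3(\tau\mathcal E/v)^2$. The largest depth that any windows can reach satisfies

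$$\ln L\sim\pi\sqrt{\tau\mathcal E/v}.$$

### 2.3 General Factors and Analog Variables

We now allow arbitrary factors, with ISIs in a compact subset of $(0,\Delta]$. We use a *clocked processor*, which reads its inputs once per frame of duration $2\Delta$. Time and lag are counted in frames.

Every ISI that node $\ell$ starts during frame $t$ is drawn afresh from a distribution $p_\ell(t)$. The first of these ISIs, $Z_\ell(t)$, ends within the frame. The corresponding ISIs $Z_0(t)$ and $Y_\ell(t)$ of the source and the external trains are independent samples of $\mu_0$ and $m_\ell$. The node computes

$$S_\ell(t)=\sum_s w_\ell(s)F_\ell(t-1-s),\qquad F_\ell(t)=2^{J_{\ell-1}(t)}f_\ell\big(Z_{\ell-1}(t),Y_\ell(t),\cdot\big).\tag{5}$$

It sets $p_\ell(t)=S_\ell(t)/N_\ell(t)$, where $N_\ell(t)$ is the total mass of $S_\ell(t)$. A fixed default distribution is used if this mass is zero. We take $J_0=0$ and consider three versions.

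- The *plain* processor sets $J=0$. Like the original, it discards its normalizer.
- The *weighted* processor rounds $N$ at random to an adjacent power of two, so that $\mathbb E[2^J\mid N]=N$, and passes on $J$. If $N=0$, then $2^J:=0$.
- The *two-train* processor passes on only $J\bmod 8$, as one of eight ISI values in a second train. The receiver lifts the residues in its window to integers that differ by at most three. Such a lift is unique up to a common multiple of eight, which affects neither $p$ nor the outgoing residue. If no lift exists, or if $N=0$, the node emits fixed defaults.

No version needs prior knowledge of the messages. The error is

$$\mathcal E_\ell:=\sup_{0\le\varphi\le1}\mathbb E\big(p_\ell(t)\varphi-\mu_\ell\varphi\big)^2,$$

where $\mu\varphi=\int\varphi\,d\mu$. For two ISI values this agrees with the earlier definition.

Some condition must exclude chains in which exact BP itself amplifies perturbations. Let $Q_k(x,\cdot)=\int f_k(x,y,\cdot)\,m_k(dy)$ and $\nu_\ell=\mu_0Q_1\cdots Q_\ell1$, assumed positive and finite. We say that the chain has *sensitivity at most $B$* if

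$$\nu_{k-1}\,f_k(x,y,\cdot)\,Q_{k+1}\cdots Q_\ell1\le B\,\nu_\ell\qquad\text{for all }x,y\text{ and }1\le k\le\ell\le L.\tag{6}$$

Thus the posterior of a node's inputs never exceeds $B$ times the product of its incoming messages. No mixing is required. Chains of conditional probabilities have $B=1$. Chains of equality nodes on a finite alphabet have $B\le b^{-2}$ if all messages give each value probability at least $b$.

**Theorem 2.3.** *There is a chain with binary variables and sensitivity $3/2$ on which the plain processor, with any windows of average lag at most $\tau$, has*

$$\max_{\ell\le L}\sqrt{\mathcal E_\ell}\ \ge\ \min\Big\{\frac1{12},\ \frac{L}{864(2\tau+1)}\Big\}.$$

**Theorem 2.4.** *(a) On every chain of sensitivity at most $B$, the weighted processor with window (3) has*

$$\max_{\ell\le L}\mathcal E_\ell\le CB^2\,\frac{\ln^2L}{\tau},$$

*with an absolute constant $C$. The same holds for the two-train processor if $\tau\ge C_B\ln^3L$, where $C_B$ depends only on $B$.*

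*(b) There is a chain with $B=1$ on which all three versions, with any windows of average lag at most $\tau$, have $\max_\ell\mathcal E_\ell\ge(1-o(1))\ln^2L/(4\pi^2\tau)$ as $L\to\infty$ and $\ln^2L/\tau\to0$.*

## 3 Discussion

### 3.1 Interpretation and Scope

Noise created $k$ stages upstream has passed through $k$ windows. Rectangular windows spread it over about $W\sqrt k$ steps, so the total error is of order $\sum_k1/(W\sqrt k)$. Inverse-square windows spread it over about $ak$ steps, which gives $\ln L/a$. Their lag is about $a\ln L$, and this supplies the second logarithm. Theorem 2.2 shows that neither logarithm can be saved, even by giving different nodes different time scales.

The gain requires a long tail of small weights, as theorem 2.1(b) shows. Power-law history dependence is known from neuronal adaptation (Lundstrom, Higgs, Spain, & Fairhall, 2008), but we make no claim that measured kernels have the form (3).

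Our lower bounds concern all windows within the stated architectures. They do not concern arbitrary circuits, which could copy spikes or use digital codes. For the unclocked processor we have treated only the chains of theorems 2.1 and 2.2. The general construction uses a clock and passes on normalizers.

### 3.2 Comparison With Other Approaches

Ihler, Fisher, and Willsky (2005) control BP message errors through the contraction of the factors, which identity factors lack. Jain, Koehler, Liu, and Mossel (2019) prove limits for message passing on trees when messages have boundedly many bits, a different resource from lag.

For ordinary particle filters, the standard variance bound for the normalizer is of order depth divided by particle number (Cérou, Del Moral, & Guyader, 2011). Apart from rounding, our weighted processor is a version of the $\alpha$SMC scheme of Whiteley, Lee, and Heine (2016), with time as the particle index. The idea of carrying weights through local resampling is taken from that literature. Heine and Whiteley (2017) express the variance of a local-exchange filter through collisions of random walks.

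Collision sums, and the contrast between recurrent and transient dispersal, are also classical in stepping-stone and voter models (Kimura & Weiss, 1964; Holley & Liggett, 1975). The $\sqrt L$ law is what those models would suggest. The example in theorem 2.3 uses Gillespie's (1974) mechanism of selection against variance in offspring number.

Inequality (12) below is an integral constraint of the type introduced by Bode (1945). Related constraints govern disturbances in vehicle strings (Seiler, Pant, & Hedrick, 2004). The quantity $(\ln L/\pi)^2$ also appears in private continual counting (Henzinger, Upadhyay, & Upadhyay, 2023), through a different optimization problem.

To our knowledge, the optimal relation between depth, lag and error in theorems 2.2 and 2.4 is new. So is the conservation law (7), which carries that relation over to the nonlinear spiking dynamics.

## 4 Materials and Methods

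We first derive theorems 2.1 and 2.2 from five lemmas, then prove the lemmas, and finally treat the clocked processors.

Write $(\nabla h)_t=h_t-h_{t-1}$ and $\hat w(\omega)=\sum_sw(s)e^{i\omega s}$. Windows are extended by zero to negative ages. Norms are $\ell^r$ norms for sequences and $L^r$ norms for random variables. Constants in sections 4.1 and 4.2 depend only on $q$.

We use Azuma's (1967) inequality: martingale differences with $|d_i|\le c_i$ satisfy

$$P\Big(\Big|\sum d_i\Big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum c_i^2}\Big).$$

Integration gives $\|\sum d_i\|_4\le2(\sum c_i^2)^{1/2}$, which extends to square-summable series by Fatou's lemma.

### 4.1 Derivation of Theorems 2.1 and 2.2

Put $\rho=q/(1+q)$ and $X^\ell=x^\ell-\rho$. The source obeys (2) with $x^0\equiv\rho$. For a common window $w$, define

$$G_\ell=\sum_{k=1}^\ell\|w^{*k}\|_2^2,\qquad \Gamma=\sum_{k=1}^L\|\nabla w^{*k}\|_1.$$

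For arbitrary windows and frequency cutoffs $\pi\ge\theta_1\ge\theta_2\ge\dots>0$, define

$$H_\ell=\frac1\pi\sum_{m=1}^{\ell}\int_0^{\theta_m}\prod_{j=\ell-m+1}^{\ell}|\hat w_j(\omega)|^2\,d\omega.$$

*Proof of theorem 2.2.* Let $\varepsilon=\ln^2L/\tau$. We may assume $\max_\ell\mathcal E_\ell\le\varepsilon$, since otherwise (4) holds. Lemma 4.4 provides cutoffs with $\sum_{m\le L}\theta_m\le2\varepsilon^{3/4}$ and a node with $H_\ell\ge(1-o(1))\varepsilon/\pi^2$. At that node, lemma 4.3 gives

$$\sqrt{\mathcal E_\ell}\ge(1-o(1))\sqrt{v\varepsilon}/\pi-O(\varepsilon^{3/4}),$$

which proves (4).

For the window (3), lemma 4.5 gives $G_L\le(1+o(1))\varepsilon/\pi^2$ and $\Gamma=O(\varepsilon)$. Lemma 4.2 then yields the matching upper bound. □

*Proof of theorem 2.1.* (a) By lemma 4.1, each train is ergodic and has silent steps of density $\rho$. Its fraction of long ISIs is therefore $\rho/(1-\rho)=q$.

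(b) For the rectangular window,

$$\|w^{*k}\|_2^2=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\frac{\sin(W\omega/2)}{W\sin(\omega/2)}\Big)^{2k}d\omega.$$

By Laplace's method this is always $O(1/(W\sqrt k))$, and is asymptotic to $\sqrt{3/\pi}/(W\sqrt k)$ as $k,W\to\infty$. Hence $G_L\sim2\sqrt{3L/\pi}/W$.

The sequence $w^{*k}$ is log-concave, so $\|\nabla w^{*k}\|_1=2\|w^{*k}\|_\infty$. Splitting the convolution into two halves and applying Cauchy–Schwarz shows that this is $O(1/(W\sqrt k))$ as well. Lemma 4.2 proves the first claim.

Any window on $\{0,\dots,W-1\}$ has variance at most $W^2/4$, and hence $|\hat w(\omega)|^2\ge1-\omega^2W^2/4$. With $\theta_m=1/(W\sqrt m)$, every product in $H_L$ is at least $3/4$. Thus $H_L\ge(\frac3{2\pi}-o(1))\sqrt L/W$. As before we may assume $\max_\ell\mathcal E_\ell\le\varepsilon:=\sqrt L/W$, and lemma 4.3 proves the second claim.

(c) Drop the superscript $L$. Since $|\nabla x|\le1/W$, the modified node uses the probability

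$$r_t=\frac{2x_{t-1}}{1-(\nabla x)_t}=2x_t+O(1/W).$$

Its output is stationary and ergodic by the argument of lemma 4.1. Its firing rule gives

$$\mathbb E\frac{r_t}{1+r_t}=\mathbb E\frac{\eta_t+r_t\eta_{t-1}}{1+r_t}=\mathbb E\eta_{t-1}+\mathbb E\frac{(\nabla\eta)_t}{1+r_t}.$$

By stationarity, the difference in the last term can be moved onto $1/(1+r_t)$, so that term is $O(1/W)$.

The function $\Phi(x)=2x/(1+2x)$ has $\Phi''\le-8/27$ on $[0,1]$, and $\mathbb Ex_t=\rho$. Therefore

$$\mathbb E\eta_t\le\Phi(\rho)-\tfrac4{27}\|X_t\|_2^2+O(1/W).$$

By (9) and part (b), $\|X_t\|_2^2\ge c\sqrt L/W$. Finally, the map $u\mapsto u/(1-u)$ from silent density to the fraction of long ISIs has derivative at least one, and sends $\Phi(\rho)$ to $2q/(1+q)$. □

### 4.2 Reduction of the Spiking Dynamics to Linear Filters

**Lemma 4.1.** *The relay chain has a unique stationary regime. It is ergodic and has $\mathbb E\eta^\ell_t=\rho$. With $g^\ell=x^\ell\eta^\ell\in[0,1]$,*

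$$\eta^\ell_t=x^\ell_{t-1}+(\nabla g^\ell)_t+\zeta^\ell_t.\tag{7}$$

*The $\zeta^\ell_t$ are martingale differences in the lexicographic order of $(\ell,t)$, and $|\zeta^\ell_t|\le1$. Their variance is $\sigma^2+O(\|X^\ell_t\|_2)$, where $\sigma^2=\rho(1-\rho)(1-2\rho)$. At every node,*

$$(1-\rho)(p_t-q)=X_{t-1}+qX_t+(p_t-q)X_t,\tag{8}$$

$$|p_t-q|\le C(|X_{t-1}|+|X_t|),\qquad \|X_t\|_2\le\frac{\|p_t-q\|_2}{1-q}.\tag{9}$$

*Proof.* Argue by induction on $\ell$. Silent steps are never adjacent, so $x_{t-1}+x_t\le1$ and $p_t\in[0,1]$. Since $\mathbb E(1-x_t-x_{t-1})=1-2\rho>0$, the event $U_t\ge p_t$ has positive probability. By ergodicity it occurs arbitrarily far in the past, and each occurrence forces $\eta_t=0$. Thus $\eta^\ell_t$ is a uniquely determined function of the earlier layers and of $U^\ell_s$, $s\le t$. As a shift-equivariant function of independent variables, the process is stationary and ergodic.

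Set $\zeta_t=(1-x_t)\big(\eta_t-(1-\eta_{t-1})p_t\big)$, which is conditionally centered. Since $(1-x_t)p_t=x_{t-1}$, we have

$$(1-x_t)\eta_t=(1-\eta_{t-1})x_{t-1}+\zeta_t.$$

Rearranging gives (7), and taking expectations gives $\mathbb E\eta^\ell_t=\mathbb Ex^\ell_t=\rho$. Moreover,

$$\mathbb E\zeta_t^2=\mathbb E\big[(1-\eta_{t-1})\,x_{t-1}(1-x_t-x_{t-1})\big]=\sigma^2+O(\|X_t\|_2).$$

Finally, $(1-x_t)(p_t-q)=X_{t-1}+qX_t$. This gives (8) and hence the first part of (9). The second part follows because $\|X_{t-1}+qX_t\|_2\ge(1-q)\|X_t\|_2$. □

Fix $\ell$, and let $K_m$ be $w_\ell*\dots*w_{\ell-m+1}$ delayed by $m-1$ steps. Iterating (7) gives

$$X^\ell=\sum_{m=1}^\ell K_m*\big(\zeta^{\ell-m}+\nabla g^{\ell-m}\big).\tag{10}$$

Note also that $(1+q)\sigma/(1-\rho)=\sqrt v$.

**Lemma 4.2.** *If all nodes use the same window and $G_L,\Gamma\le\varepsilon\le1$, then $\sqrt{\mathcal E_\ell}=\sqrt{vG_\ell}+O(\varepsilon)$ for all $\ell\le L$.*

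*Proof.* The gradient terms in (10) sum to at most $\Gamma$ in absolute value. The noise terms form a martingale whose squared coefficients sum to $G_\ell$. Hence $\|X^\ell_t\|_4=O(\sqrt\varepsilon)$ at every node.

All noise variances are then $\sigma^2+O(\sqrt\varepsilon)$, so $\|X^\ell_t\|_2=\sigma\sqrt{G_\ell}+O(\varepsilon)$. In (8) we have $|X_{t-1}-X_t|\le\|\nabla w\|_1\le\varepsilon$. By (9), the last term of (8) has $L^2$ norm $O(\|X_t\|_4^2)=O(\varepsilon)$. The claim follows. □

For irregular windows the gradient terms need not be small, and they might cancel the noise. The next lemma excludes this by testing the error only against slow components of the noise.

**Lemma 4.3.** *For arbitrary windows and cutoffs, if $\max_k\mathcal E_k\le\varepsilon\le1$, then*

$$\sqrt{\mathcal E_\ell}\ge(1-C\sqrt\varepsilon)\sqrt{vH_\ell}-C\Big(\varepsilon^{3/4}+\sum_{m\le\ell}\theta_m\Big).$$

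*Proof.* By enlarging $C$ we may assume that $\varepsilon$ is small. Let $\tilde K_m$ be the sequence whose Fourier transform is $\hat K_m\mathbf 1\{|\omega|\le\theta_m\}$. Define the stationary processes

$$M^{(j)}=\sum_{m=j}^\ell\tilde K_m*\zeta^{\ell-m},\qquad M=M^{(1)}.$$

Parseval's identity gives $\sum_m\|\tilde K_m\|_2^2=H_\ell$. Together with lemma 4.1, it yields

$$\mathbb EM_0^2=(\sigma^2+O(\sqrt\varepsilon))H_\ell,\qquad\|M_0\|_4\le2\sqrt{H_\ell},\qquad\|M^{(j)}_1-M^{(j)}_0\|_2\le\theta_j\sqrt{H_\ell}.\tag{11}$$

Multiply (10) at time zero by $M_0$ and take expectations. The noise terms contribute exactly $\mathbb EM_0^2$, since $\langle K_m,\tilde K_m\rangle=\|\tilde K_m\|_2^2$.

The $j$th gradient term depends only on layers up to $\ell-j$, so it is uncorrelated with $M-M^{(j)}$. By stationarity its contribution is

$$\mathbb E\big[(K_j*g^{\ell-j})_0\,(M^{(j)}_0-M^{(j)}_1)\big],$$

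which is at most $\theta_j\sqrt{H_\ell}$ in absolute value. Also, $\mathbb E[X_{-1}M_0]=\mathbb E[X_0M_1]$ differs from $\mathbb E[X_0M_0]$ by at most $\theta_1\sqrt{H_\ell}$.

The variable $(p_0-q)X_0$ is bounded by one and has $L^1$ norm $O(\varepsilon)$ by (9). Its $L^{4/3}$ norm is therefore $O(\varepsilon^{3/4})$. By (8) and Hölder's inequality,

$$(1-\rho)\,\mathbb E[(p_0-q)M_0]\ge(1+q)\,\mathbb EM_0^2-C\Big(\varepsilon^{3/4}+\sum_{m\le\ell}\theta_m\Big)\sqrt{H_\ell}.$$

The left side is at most $(1-\rho)\sqrt{\mathcal E_\ell}\,\|M_0\|_2$. Divide by $(1-\rho)\|M_0\|_2$ and use (11). □

### 4.3 Bounds on Cascades of Windows

**Lemma 4.4.** *Let $L\to\infty$ and $\varepsilon=\ln^2L/\tau\to0$. There are cutoffs with $\sum_{m\le L}\theta_m\le2\varepsilon^{3/4}$ such that, uniformly over windows of average lag at most $\tau$,*

$$\frac1L\sum_{\ell=1}^LH_\ell\ge(1-o(1))\frac{\varepsilon}{\pi^2}.$$

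*Proof.* We first show that the attenuation $\psi=-\ln|\hat w|^2\ge0$ of any window satisfies

$$\int_0^\pi\frac{\psi(\omega)}{\omega^2}\,d\omega\le\pi\,\tau(w).\tag{12}$$

The function $h(z)=\sum_sw(s)z^s$ is analytic in the unit disc and continuous on its closure. Since $\ln|h|$ is subharmonic, it is bounded by the Poisson integral of its boundary values. Jensen's inequality gives $h(r)\ge r^{\tau(w)}$. Hence, for $0<r<1$,

$$\frac1{2\pi}\int_0^\pi\frac{(1-r^2)\,\psi(\omega)}{|1-re^{i\omega}|^2}\,d\omega\le-\ln h(r)\le-\tau(w)\ln r.$$

Divide by $1-r^2$ and let $r\to1$. Fatou's lemma and $|1-e^{i\omega}|\le\omega$ give (12).

Now set

$$\beta=\min\{\varepsilon^{-1/4},\ln L\},\qquad\delta=\frac{\beta\varepsilon}{\ln L},\qquad\theta_m=\frac\delta m.$$

Then $\beta\to\infty$, and the cutoffs sum to at most $2\varepsilon^{3/4}$. Put $\alpha=1-1/\ln L$ and $u=(\alpha L)^{-1}\sum_j\psi_j$, where $\psi_j$ is the attenuation of $w_j$.

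For $m\le L/\ln L$ there are at least $\alpha L$ runs of $m$ consecutive nodes, and each node belongs to at most $m$ of them. Jensen's inequality gives

$$\frac1L\sum_{\ell=m}^L\ \prod_{j=\ell-m+1}^\ell|\hat w_j|^2\ge\alpha\,e^{-mu}.$$

On $I=[\beta\varepsilon/L,\,1/\tau]$ we have $\delta/\omega\le L/\ln L$. Using $1-e^{-y}\ge y/(1+y)$,

$$\sum_{1\le m\le\delta/\omega}e^{-mu}\ge\int_0^{\delta/\omega}e^{-su}\,ds-1\ge\frac1{u+\omega/\delta}-1.$$

Consequently,

$$\frac1L\sum_\ell H_\ell\ge\frac\alpha\pi\Big(\int_I\frac{d\omega}{u+\omega/\delta}-\frac1\tau\Big).\tag{13}$$

Let $\Lambda=\int_Id\omega/\omega=\ln\big(L/(\beta\ln^2L)\big)$, so that $\Lambda\sim\ln L$. By Cauchy–Schwarz and (12),

$$\Lambda^2\le\int_I\frac{d\omega}{u+\omega/\delta}\int_I\frac{u+\omega/\delta}{\omega^2}\,d\omega\le\Big(\frac{\pi\tau}\alpha+\frac\Lambda\delta\Big)\int_I\frac{d\omega}{u+\omega/\delta}.$$

Since $\Lambda/\delta\le\tau/\beta=o(\tau)$, substitution into (13) completes the proof. □

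**Lemma 4.5.** *For integers $a\ge1$ and $L\ge2$, the window (3) has lag at most $a\ln L$, and $G_L,\Gamma\le C\ln L/a$. As $L\to\infty$, uniformly in $a$,*

$$G_L\le(1+o(1))\frac{\ln L}{\pi^2a}.$$

*Proof.* The weights telescope to one. Summing their tails gives

$$\tau(w)=\frac{L+1}L\sum_{s=1}^{aL}\Big(\frac a{s+a}-\frac1{L+1}\Big)\le a\Big(\frac{L+1}L\ln(L+1)-1\Big)\le a\ln L.$$

*Bound on $G_L$.* We have $G_L=\pi^{-1}\int_0^\pi\sum_{k=1}^L|\hat w|^{2k}d\omega$. Fix a large $A$, let $L>A^2$, and split the integral into three ranges.

The range $\omega<A/(aL)$ contributes at most $A/a$.

Next let $A/(aL)\le\omega\le1/(Aa)$. On the ages with $A^{-1/2}\le\omega s\le A^{1/2}$ we have $w(s)\ge(1-o_A(1))\,a/s^2$, where $o_A(1)\to0$ uniformly as $A\to\infty$. A Riemann sum for $\int_0^\infty(1-\cos y)y^{-2}dy=\pi/2$ gives

$$\operatorname{Re}(1-\hat w)\ge(1-o_A(1))\,\pi a\omega/2.$$

Also $|1-\hat w|\le\sum_sw(s)\min(2,\omega s)\le Ca\omega\ln\frac1{a\omega}$. Therefore

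$$1-|\hat w|^2=2\operatorname{Re}(1-\hat w)-|1-\hat w|^2\ge(1-o_A(1))\,\pi a\omega.$$

Summing the geometric series, this range contributes at most $(1+o_A(1))\ln L/(\pi^2a)$.

Finally, $w\ge1/(6a)$ on $\{0,\dots,a\}$, so

$$1-|\hat w|^2=\sum_{s,s'}w(s)w(s')\big(1-\cos\omega(s-s')\big)\ge c\min(1,a^2\omega^2).$$

By Parseval, the range $\omega>1/(Aa)$ contributes $O(A^2\|w\|_2^2)=O(A^2/a)$. Letting first $L$ and then $A$ grow proves the asymptotic bound. For bounded $L$, use $G_L\le Lw(0)\le2L/a$.

*Bound on $\Gamma$.* Since $w$ is nonincreasing, it is a mixture of rectangular windows of random length $R$, with $P(R=m)=m(w(m-1)-w(m))$. For $a\le m<aL$,

$$P(R>m)\ge(m+1)w(m)\ge\frac a{4m}.$$

For $m<a$, the probability $P(R\le m)$ is at most $3/4$, and also at most $m(w(0)-w(m))\le Cm^2/a^2$.

A convolution that contains a rectangular window of length $m$ has gradient norm at most $2/m$. With independent copies $R_i$ and $k\le L$, it follows that

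$$\tfrac12\|\nabla w^{*k}\|_1\le\mathbb E\frac1{\max_{i\le k}R_i}=\sum_{m\ge1}\frac{P(R\le m)^k}{m(m+1)}\le\frac{C(3/4)^k}a+\int_0^\infty\frac{e^{-ka/(4y)}}{y^2}\,dy+\frac1{aL}\le\frac C{ka}.$$

Summing over $k$ completes the proof. □

### 4.4 Derivation of Theorems 2.3 and 2.4

*Proof of theorem 2.3.* Let $\mu_0$ and all $m_\ell$ be uniform on $\{1,2\}$. Take $f(x,y,z)=\mathbf 1\{z=x\}\lambda(x,y)$, with $\lambda(1,y)=1$ and $\lambda(2,y)=y-\frac12$. Every $Q_\ell$ is the identity, so all exact messages are uniform and $B=3/2$.

At node $\ell$, let $\chi_s$ indicate that the chain input of age $s$ equals 2, and let $Y_s$ be the accompanying external input. Put

$$x=\sum_sw_\ell(s)\chi_s,\qquad A=\sum_sw_\ell(s)\chi_s\big(Y_s-\tfrac12\big).$$

The node's probability of a long ISI is $p_\ell=A/(A+1-x)$, and the denominator lies in $[\frac12,\frac32]$. Given the $\chi_s$, the variable $A$ has mean $x$ and variance $\frac14\sum_sw_\ell(s)^2\chi_s$. The second derivative of $p_\ell$ in $A$ is at most $-\frac{16}{27}(1-x)$. Since also $1-x\ge(1-p_\ell)/2$, Taylor's theorem gives

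$$\mathbb Ep_\ell\le\mathbb Ep_{\ell-1}-\frac1{27}\sum_sw_\ell(s)^2\,\mathbb E[\chi_s(1-p_\ell)].$$

Suppose $d:=\max_\ell\sqrt{\mathcal E_\ell}\le1/12$. Then $\mathbb E[\chi_s(1-p_\ell)]\ge\frac12(\frac12-d)-d\ge\frac18$, and so

$$d\ge\tfrac12-\mathbb Ep_L\ge\frac1{216}\sum_\ell\|w_\ell\|_2^2.$$

At least half the mass of a window lies at ages up to $2\tau(w)$. Hence $\|w\|_2^2\ge1/(4(2\tau(w)+1))$, and convexity in the lag completes the proof. □

*Proof of theorem 2.4.* (a) *Weighted processor.* Put $S_0=\mu_0$ and $D_k(t)=F_k(t)-S_{k-1}(t)Q_k$. Given all draws that determine $S_1,\dots,S_{k-1}$, the measures $D_k(t)$ are centered and independent across $t$. Iterating (5) gives

$$\frac{S_\ell(t)\varphi}{\nu_\ell}-\mu_\ell\varphi=\sum_{k=1}^\ell\sum_sw^{*(\ell-k+1)}(s)\,\frac{D_k\big(t-(\ell-k+1)-s\big)\,Q_{k+1}\cdots Q_\ell\varphi}{\nu_\ell}.\tag{14}$$

By (6), each fraction on the right is the centered version of a variable in $[0,\,B\,2^{J_{k-1}}/\nu_{k-1}]$. Since $2^J\le2N$, its second moment is at most $2B^2\,\mathbb E(N_{k-1}/\nu_{k-1})^2$.

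Suppose $B^2G_L\le1/4$. Induction on $\ell$ with $\varphi=1$ shows that $\mathbb E(N_\ell/\nu_\ell)^2\le1+4B^2G_L\le2$. Hence (14) has second moment at most $4B^2G_L$ for every $0\le\varphi\le1$. The identity

$$p_\ell\varphi-\mu_\ell\varphi=\Big(\frac{S_\ell\varphi}{\nu_\ell}-\mu_\ell\varphi\Big)-p_\ell\varphi\,\Big(\frac{N_\ell}{\nu_\ell}-1\Big)$$

gives $\mathcal E_\ell\le16B^2G_L$. This bound is trivial if $B^2G_L>1/4$. Now apply lemma 4.5.

*Two-train processor.* Run it with the same random numbers as the weighted processor. The value $p_\ell(0)$ depends only on the source and on the sites $(k,t)$ with $1\le k\le\ell$ and $-(\ell-k)aL\le t\le0$. There are at most $2aL^3$ of these. Call a site *good* if the weighted processor has $|N_k(t)/\nu_k-1|\le1/2$ there. Source sites are always good.

If all these sites are good, the exponents in each layer take at most four consecutive values. Every lift is then correct, and the two processors agree on $p_\ell(0)$.

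In (14) with $\varphi=1$, multiply each term involving $D_k(t')$ by the indicator that $(k-1,t')$ is good. This indicator is predictable, and the modified fraction is bounded by $3B$. By Azuma's inequality, the modified sum exceeds $1/2$ in absolute value with probability at most $2\exp(-1/(72B^2G_L))$.

At a bad site in the lowest layer that contains one, the modified and original sums coincide. The two processors therefore disagree with probability at most

$$4aL^3\exp\Big(-\frac1{72B^2G_L}\Big)\le4aL^3\exp\Big(-\frac{ca}{B^2\ln L}\Big).$$

If $\tau\ge C_B\ln^3L$ with $C_B$ large enough, this is at most $\ln^2L/\tau$. Errors are bounded by one and $B\ge1$, so (a) follows.

(b) Take identity factors and a uniform binary source. Then $N=1$ and $J=0$ throughout, so the three versions coincide. Suppose all errors are at most $\varepsilon=\ln^2L/\tau$, and let $\varphi$ indicate the long ISI.

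Equation (14) holds with $w_k*\dots*w_\ell$ in place of the convolution power. Its terms are orthogonal, and $\mathbb E(D_k\varphi)^2=\frac14-\mathcal E_{k-1}$, with $\mathcal E_0=0$. By Parseval, $\mathcal E_\ell\ge(\frac14-\varepsilon)H_\ell$, and lemma 4.4 completes the proof. □
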